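\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nt}{{\tilde N}}
\newcommand{\Xd}{\mathcal{X}_{\delta}}
\newcommand{\Jb}{\bar J_{\infty}^{N,\tilde N}}
\allowdisplaybreaks

\title{Sharp average cost bounds for stochastic MPC with varying constraint horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic Model Predictive Control (MPC) without terminal ingredients when chance constraints are dropped from the last $\Nt-1$ of $N$ prediction steps. The known bound on the average expected closed-loop cost sums the noise-induced costs of all stages, and so grows linearly in $N$. Under the same viability and controllability assumptions, with constants uniform in $N$, we reduce the order from $N$ to $\Nt$ for optimization over feedback laws. We show that this order is optimal, and that these assumptions do allow order $N$ for parameterized laws. Under cost controllability at every constrained step, we then obtain a discounted sum for both kinds of controller. This bound is the exact worst case for every pair of horizons when the controllability constants satisfy monotonicity and composition inequalities. Finally, we treat linear quadratic tube MPC with bounded noise, a strictly feasible origin and the LQR tube gain. From any initial state of finite tightened cost and for large $N$, a fixed number of chance constraints gives recursive feasibility and an average cost within an error exponentially small in $N$ of the optimum.
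\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) replaces an infinite horizon control problem by a sequence of finite horizon ones. Under persistent disturbances, the quality of this replacement is measured by the long run average cost. When no terminal cost or terminal set is used, the designer is left with two horizons: how far to predict, and how far to enforce the state constraints. A useful performance bound should say what each of them costs.

For deterministic systems, relaxed dynamic programming (RDP) and cost controllability give explicit suboptimality indices \cite{grunerantzer}, and the best possible index is known \cite{grune2009,gpsw}. Shortened constraint horizons are treated in \cite{constraint,multiple}, and horizon-uniform bounds under proportional model mismatch in \cite{moldenhauer}. Stochastic RDP and stochastic cost controllability were developed in \cite{lorenzen} for a fixed constraint horizon. Near-optimal average performance over feedback laws is proved in \cite{schiessl}, under stochastic dissipativity and with input constraints only. The closest work is that of Do Nascimento, Bertolace, Papachristodoulou and Margellos \cite{source}. They bound the average cost of stochastic MPC with prediction horizon $N$ and $\Nt-1$ final steps free of state constraints. If the noise contributes a cost $c$ per stage, their bound is at least $Nc$, so it diverges as the prediction horizon grows.

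In this work we determine how much of this growth is real. Under the assumptions of \cite{source}, with constants uniform in the prediction horizon, the worst case for long constraint horizons has order $\Nt c$ for feedback laws and order $Nc$ for parameterized laws (Proposition~\ref{prop:tail}). A horizon-uniform bound for parameterized laws therefore needs another hypothesis. Our main result, Proposition~\ref{prop:exact}, assumes cost controllability at every constrained step and covers both classes. For standard families of constants, including exponential controllability, it gives the exact worst-case average cost and the exact horizon threshold below which no bound exists. For the linear quadratic controller of \cite{source} with a strictly feasible origin, Proposition~\ref{prop:lq} needs no controllability hypothesis and keeps one term of the sum in \cite{source}. With the LQR tube gain it also proves viability, which \cite{source} assumes.

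\section{Problem formulation}
\label{sec:pf}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k,W_k),
\end{equation}
where $f$ is continuous with $f(0,0,0)=0$, and the $W_k$ are independent copies of a random vector $W$ with values in a compact set $\mathcal W$. The stage cost $\ell$ is continuous and positive definite. Fix Borel sets $\mathcal X$ and $\mathcal U$, a risk level $\varepsilon\in(0,1)$, and horizons with
\[
2\le \Nt\le N-1,\qquad M:=N-\Nt+1 .
\]

A \emph{plan} of length $n$ is a sequence of Borel laws $u_i=\nu_i(x_i)$, $0\le i<n$. It is \emph{admissible} at $x$ if, starting from $x_0=x$, almost surely
\begin{equation}\label{eq:adm}
\begin{aligned}
&u_i\in\mathcal U, && 0\le i<n,\\
&\mathbb P\{x_{i+1}\in\mathcal X\mid x_i\}\ge1-\varepsilon, && 0\le i\le n-\Nt .
\end{aligned}
\end{equation}
A plan of length $N$ thus carries $M$ chance constraints. We consider two classes. \emph{Feedback plans} use arbitrary Borel laws. \emph{Parameterized plans} use $\nu_i=\pi(\cdot,v_i)$, with a fixed map $\pi$ and state-independent parameters $v_i$. Within the chosen class, let
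\begin{equation}\label{eq:ocp}
V_n(x):=\inf\ \E\sum_{i=0}^{n-1}\ell(x_i,u_i)
\end{equation}
over the plans of length $n$ admissible at $x$. We write $\lambda^n_i(x)$ for the expected cost of stage $i$ of the optimal plan, and abbreviate $\lambda_i=\lambda_i^N(x)$.

\begin{assumption}[Viability]\label{ass:via}
There is a Borel set $\Xd$ on which $V_N$ is finite and attained, $V_N$ and the optimal first input $\mu_N$ are Borel, and $f(x,\mu_N(x),W)\in\Xd$ almost surely.
\end{assumption}

For feedback plans we sometimes use the dynamic programming recursion, together with viability at the shorter horizons. Both are part of the setting of \cite{source}.

\begin{assumption}[Dynamic programming]\label{ass:dp}
Plans are feedback plans, and there are Borel laws $\mu_1,\dots,\mu_N$ with the following property. For $\Nt\le n\le N$ and $x\in\Xd$, the plan $(\mu_n,\dots,\mu_1)$ is optimal at $x$ with finite cost, and $f(x,\mu_n(x),W)\in\Xd$ almost surely.
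\end{assumption}

Under this assumption, ``the optimal plan'' always means $(\mu_n,\dots,\mu_1)$. The controller applies $u_k=\mu_N(x_k)$, and we study
\begin{equation}\label{eq:J}
\Jb(x_0):=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\,\ell(x_k,\mu_N(x_k)).
\end{equation}
The \emph{worst case} under a list of assumptions is the supremum of \eqref{eq:J} over all problems satisfying them with the given constants, and over $x_0\in\Xd$.

Both classes are closed under shifts. If a plan of length $N+1$ is admissible at $x$, then by the Markov property its last $N$ laws are admissible at almost every $x_1$. Hence every such plan satisfies
\begin{equation}\label{eq:shift}
\E V_N(x_1)\le \E\sum_{i=1}^{N}\ell(x_i,u_i).
\end{equation}

\section{Main result}
\label{sec:main}

\subsection{Stochastic Closed Loop Sub-optimality}

All upper bounds below rest on the following known fact.

\begin{proposition}[Stochastic RDP \cite{lorenzen,source}]\label{prop:rdp}
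Let $V\ge0$ be Borel with $V(x_0)<\infty$, and let $\alpha>0$. If, along the closed loop,
\begin{equation}\label{eq:rdp}
\E[V(x_{k+1})\mid x_k]-V(x_k)\le-\alpha\,\ell(x_k,\mu_N(x_k))+c_2,
\end{equation}
then $\Jb(x_0)\le c_2/\alpha$.
\end{proposition}

Indeed, summing expectations bounds the cost of the first $T$ steps by $(V(x_0)+Tc_2)/\alpha$. The remaining proofs are in Section~\ref{appendix}.

We first keep the hypothesis of \cite{source}, stated at a horizon $n>\Nt$. It involves baseline costs $\ell^0_{0,n},\dots,\ell^0_{n,n}\ge0$. For $i\le n-\Nt$ these are the expected stage costs of the optimal plan from the origin. The others are those of its optimal continuation by $\Nt$ stages.

\begin{assumption}[Controllability at horizon $n$ \cite{source}]\label{ass:src}
There are $C_1,C_2>0$ and $\sigma_1,\sigma_2\in(0,1)$ such that, for all $x\in\Xd$:

(a) $\lambda^n_{n-\Nt}(x)\le C_1\sigma_1^{n-\Nt}\lambda_0^n(x)+\ell^0_{n-\Nt,n}$.

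(b) The first $n-\Nt+1$ laws of the optimal plan extend to an admissible plan of length $n+1$ in which, for $0\le j<\Nt$, stage $n-\Nt+1+j$ has expected cost at most
\[
C_2\sigma_1\sigma_2^j\lambda^n_{n-\Nt}(x)+\ell^0_{n-\Nt+1+j,n}
+\frac1\Nt\sum_{i<n-\Nt}\ell^0_{i,n}.
\]
\end{assumption}

Using the constants of horizon $n$, put
\[
\eta_n=C_1\sigma_1^{n-\Nt},\qquad
\kappa_n=C_2\sigma_1\frac{1-\sigma_2^{\Nt}}{1-\sigma_2},
\]
and let $S_n$ be the sum of $\ell^0_{i,n}$ over $0\le i\le n$, $i\ne n-\Nt$. The main result of \cite{source} states that, if $\kappa_N\eta_N<1$,
\begin{equation}\label{eq:old}
\Jb(x_0)\le\frac{\max\{1,\kappa_N\}\sum_{i=0}^N\ell^0_{i,N}}{1-\kappa_N\eta_N}.
\end{equation}

\begin{proposition}\label{prop:tail}
(i) Let $\Nt<n\le N$. Suppose that Assumption~\ref{ass:dp} holds, that Assumption~\ref{ass:src} holds at horizons $n$ and $N$, and that $\kappa_n\eta_N<1$. Then, for $x_0\in\Xd$,
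\begin{equation}\label{eq:tail}
\Jb(x_0)\le\frac{S_n+\kappa_n\ell^0_{N-\Nt,N}}{1-\kappa_n\eta_N}.
\end{equation}
For $n=N$, Assumption~\ref{ass:via} suffices in place of Assumption~\ref{ass:dp}, and either class of plans is allowed.

(ii) Fix any $c,C_1,C_2>0$ and $\sigma_1,\sigma_2\in(0,1)$. Require Assumption~\ref{ass:src} with these constants at every horizon $n>\Nt$, with $\ell^0_{0,n}=0$ and $\ell^0_{i,n}=c$ for $i\ge1$. The worst case is at least $\Nt c$ for feedback plans under Assumption~\ref{ass:dp}. It is at least $(N-2)c$ for parameterized plans under Assumption~\ref{ass:via}.
\end{proposition}

The choice $n=N$ is never worse than \eqref{eq:old}, and the choice $n=\Nt+1$ removes the sum over the prediction horizon. In the setting of (ii), $\kappa_n=\kappa$ does not depend on $n$. If $\alpha=1-\kappa\eta_N>0$, the worst case therefore lies in
\begin{equation}\label{eq:intervals}
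\begin{aligned}
&\big[\Nt c,\ (\Nt+\kappa)c/\alpha\big] &&\text{(feedback)},\\
&\big[(N-2)c,\ (N-1+\kappa)c/\alpha\big] &&\text{(parameterized)}.
\end{aligned}
\end{equation}
Here $\kappa\le C_2\sigma_1/(1-\sigma_2)$, and $\alpha\to1$ as $M\to\infty$. So both lines of \eqref{eq:intervals} have the optimal leading coefficient for long constraint horizons.

\subsection{Exact expressions for $\alpha$ and $c_2$}

The second line of \eqref{eq:intervals} shows that Assumption~\ref{ass:src} cannot give a horizon-uniform bound for parameterized plans. We now drop its part (a), which postulates that the optimal predicted cost decays. In exchange, we ask for a continuation from every constrained step.

\begin{assumption}[Cost controllability]\label{ass:cc}
There are numbers $\gamma_{\Nt},\dots,\gamma_N\ge1$ and $\omega_0,\dots,\omega_{N-1}\ge0$ such that, with $b_n=\sum_{i<n}\omega_i$, the following hold for all $x\in\Xd$.

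(a) $V_N(x)\le\gamma_N\lambda_0+b_N$.

(b) For $1\le j\le M$ and $n=N+1-j$, the first $j$ laws of the optimal plan extend to an admissible plan of length $N+1$ whose last $n$ stages have total expected cost at most $\gamma_n\lambda_j+b_n$.
\end{assumption}

For feedback plans this follows from the usual form of cost controllability \cite{grune2009,lorenzen}, which does not refer to optimal trajectories. Let $\ell^\star(x)=\inf_{u\in\mathcal U}\ell(x,u)$.

\begin{lemma}\label{lem:cc}
Under Assumption~\ref{ass:dp}, Assumption~\ref{ass:cc} holds whenever
\begin{equation}\label{eq:standard}
V_n(x)\le\gamma_n\ell^\star(x)+b_n,\quad x\in\Xd,\ \Nt\le n\le N.
\end{equation}
\end{lemma}

Define discount factors and a discounted sum by
\begin{equation}\label{eq:r}
r_i=\prod_{n=\Nt}^{i}\Big(1-\frac1{\gamma_n}\Big),\qquad
\Omega=\sum_{i=0}^{N-1}r_i\,\omega_i,
\end{equation}
where $r_i=1$ for $i<\Nt$.

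\begin{proposition}[Exact worst case]\label{prop:exact}
(i) For either class of plans, let Assumptions~\ref{ass:via} and~\ref{ass:cc} hold and let $\gamma_Nr_N<1$. Then $V_N$ satisfies \eqref{eq:rdp} with
\begin{equation}\label{eq:alpha}
\alpha=\frac{1-\gamma_Nr_N}{1-r_N},\qquad c_2=\frac{\Omega}{1-r_N},
\end{equation}
and hence, for $x_0\in\Xd$,
\begin{equation}\label{eq:exact}
\Jb(x_0)\le\frac{\Omega}{1-\gamma_Nr_N}.
\end{equation}

(ii) Suppose that $\gamma_n=\sum_{i<n}\theta_i$ with $\theta_0\ge1$ and $\theta_i\ge0$, that $0=\omega_0<\omega_1\le\dots\le\omega_{N-1}$, and that
\begin{equation}\label{eq:comp}
\theta_{i+j}\le\theta_i\theta_j,\qquad \omega_{i+j}\le\theta_j\omega_i+\omega_j
\end{equation}
for $i,j\ge1$ with $i+j<N$. For either class, the worst case under Assumptions~\ref{ass:via} and~\ref{ass:cc} equals the right-hand side of \eqref{eq:exact} if $\gamma_Nr_N<1$, and is infinite otherwise. This remains true if we also require \eqref{eq:standard}, and require the $\omega_i$ to be the optimal expected stage costs from the origin.
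\end{proposition}

Condition \eqref{eq:comp} says that applying the stagewise estimate $\theta_i\ell^\star+\omega_i$ twice does not improve it. It covers exponential controllability, with $\theta_i=C\sigma^i$, $C\ge1$ and $\omega_i=c$ for $i\ge1$. It also covers $\gamma_n\equiv\gamma\ge1$ with the same $\omega_i$. In the latter case, with $\rho=1-1/\gamma$, we have $\Omega=c\,(\Nt-2+\gamma(1-\rho^M))$. For $\gamma\rho^M<1$ the worst case is then exactly
\begin{equation}\label{eq:closed}
c\,\Big(1+\frac{\Nt+\gamma-3}{1-\gamma\rho^{\,N-\Nt+1}}\Big).
\end{equation}
This value is nonincreasing in $N$ and increasing in $\Nt$. For $\gamma=2$ and $\Nt=5$, it is about $5.13c$ at $N=10$ and tends to $5c$. With the same baseline costs, \eqref{eq:old} is at least $Nc$ wherever it applies.

\begin{remark}
For $\Nt=2$, the index $\alpha$ in \eqref{eq:alpha} is the deterministic index of \cite{grune2009,gpsw}, and we use their device of comparing the optimal plan with a continuation from each step. The additions here are the discounted offset $\Omega$, its dependence on $\Nt$, and exactness for the long run average cost.
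\end{remark}

\begin{remark}
The lower bounds use finite, nonconvex examples. The controller pays to wait, so that a forbidden shortcut always falls just beyond the constraint horizon. A related waiting effect is known in periodic economic MPC \cite{mullergrune}. The growth in $\Nt$ reflects the saving that the shortcut promises. If the last $\Nt-2$ stages of every optimal plan from $\Xd$ have expected cost at least $\phi$, the proof of \eqref{eq:exact} gives $\Omega-\phi$ in place of $\Omega$.
\end{remark}

\subsection{The Linear Quadratic Tube Controller}

Let $f(x,u,w)=Ax+Bu+Gw$ and $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, with $Q,R\succ0$, $\E W=0$, and $\mathcal U$ closed and convex. The chance constraint is now
$\mathbb P\{g(x_{i+1},x_i)\le0\mid x_i\}\ge1-\varepsilon$ with $g$ affine. If $q$ is the $(1-\varepsilon)$-quantile of $g(GW,0)-g(0,0)$, the input and chance constraints together say that $(x_i,u_i)$ belongs to
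\[
\mathcal Z=\{(x,u):u\in\mathcal U,\ g(Ax+Bu,x)+q\le0\}.
\]
Fix $K$ with $A_K=A+BK$ Schur. Put $E_0=\{0\}$, $E_{i+1}=A_KE_i\oplus G\mathcal W$, and
\[
\mathcal Z_i=\{(z,v):(z+e,v+Ke)\in\mathcal Z\ \text{ for all }e\in E_i\}.
\]
Up to an additive constant, the deterministic reformulation in \cite{source} is
\begin{equation}\label{eq:qp}
\begin{aligned}
\hat V_N(x):=\min\ &\textstyle\sum_{i=0}^{N-1}\ell(z_i,v_i)\\
\text{s.t. }\ &z_0=x,\quad z_{i+1}=Az_i+Bv_i,\\
&(z_i,v_i)\in\mathcal Z_i,\quad 0\le i<M,\\
&v_i+KE_i\subseteq\mathcal U,\quad M\le i<N,
\end{aligned}
\end{equation}
and $\mu_N(x)=v_0$. Let $\hat V_\infty(x)\ge\hat V_N(x)$ be the infimum of the total cost over infinite trajectories from $x$ with $(z_i,v_i)\in\mathcal Z_i$ for all $i$. In \cite{source} the origin is assumed feasible for the tightened constraints. We assume that it is strictly feasible.

\begin{assumption}\label{ass:strict}
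There is $\beta>0$ such that $\ell(z,v)\le\beta$ implies $(z,v)\in\mathcal Z_i$ for all $i\ge0$.
\end{assumption}

Let $P$ be the stabilizing solution of the algebraic Riccati equation and $K_\star$ the LQR gain. Choose $\gamma>1$ with $P\preceq\gamma Q$, and set $\rho=1-1/\gamma$,
\[
d_N=\sum_{i=0}^{N-1}\E\|A_K^iGW\|^2_{Q+K^\top RK},\quad
J^\star=\E\|GW\|_P^2,
\]
and $\bar e=\sup\{\|e\|_P:e\in E_i,\ i\ge0\}<\infty$.

\begin{proposition}\label{prop:lq}
Let Assumption~\ref{ass:strict} hold. Given $\bar V>0$, put $j_0=\lceil\gamma\bar V/\beta\rceil$, and suppose that
\begin{equation}\label{eq:lqcond}
M\ge j_0,\qquad \alpha:=1-\gamma\rho^{\,N-j_0}>0 .
\end{equation}

(i) If Assumption~\ref{ass:via} holds for \eqref{eq:qp} and $\hat V_N\le\bar V$ on $\Xd$, then $\Jb(x_0)\le d_N/\alpha$ for $x_0\in\Xd$.

(ii) Let $K=K_\star$ and $\hat V_\infty(x_0)<\infty$, and take
\[
\bar V=\big(\max\{\hat V_\infty(x_0),\beta\}^{1/2}+\bar e\big)^2 .
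\]
Then, without Assumption~\ref{ass:via}, problem \eqref{eq:qp} stays feasible for every disturbance sequence in $\mathcal W$, and
\begin{equation}\label{eq:lqopt}
J^\star\le\Jb(x_0)\le\frac{J^\star}{1-\gamma\rho^{\,N-j_0}} .
\end{equation}
No nonanticipative controller has average expected cost below $J^\star$.
\end{proposition}

For this controller, the constant $c_2$ of \cite{source} is at least $\sum_{i=0}^Nd_i$, which is asymptotic to $Nd_\infty$. Part (i) keeps only the last term. Its limit $d_\infty$ is the bound familiar from tube MPC with terminal ingredients \cite{tightening}. In part (ii), $j_0$ depends on neither horizon. Thus $j_0$ chance constraints suffice for all large $N$, and lengthening the unconstrained tail tightens \eqref{eq:lqopt}, in contrast with \eqref{eq:closed}.

\begin{remark}
For $K=K_\star$, Assumption~\ref{ass:strict} means that the stationary LQR loop satisfies the constraints with a margin. They may be active during the transient. The proof uses the shifted tube of \cite{chisci}, the finite entrance time argument of \cite{scokaert,boccia}, and a value iteration estimate of the type in \cite{lincoln}.
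\end{remark}

\section{Conclusion}

For feedback plans, the linear growth in $N$ of the bound in \cite{source} can be replaced by growth in the length of the unconstrained tail, and this growth cannot be removed in general. For parameterized plans the same improvement needs a different hypothesis. Cost controllability at every constrained step is sufficient, and under the conditions of Proposition~\ref{prop:exact}(ii) it yields the exact worst case. The linear quadratic controller with a strictly feasible origin does better than this worst case. Whether its viability assumption can be removed for a general tube gain is left open.

\section{Appendix}\label{appendix}

The two lower bounds use finite controlled chains with $\mathcal U=\{0,1,2\}$ and $W=\pm1$ with equal probability. Parameterized plans are input sequences, that is, $\pi(x,v)=v$. One node is the origin. There all inputs have the same successor, input $0$ costs $0$, and the other inputs cost $1$. All other stage costs are positive.

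Such a chain is an instance of Section~\ref{sec:pf}. Place the nodes at distinct real numbers, with the origin at $0$. Interpolate the finitely many prescribed values of $f$, together with $f(0,0,0)=0$, by a continuous function. Take $\ell=(x^2+u^2)\psi(x,u)$ with a continuous positive interpolant $\psi$.

In both chains $\mathcal X$ consists of all nodes except one absorbing node $s$, which has a small stage cost $\tau>0$. Every move to $s$ is deterministic. It is therefore forbidden at the constrained steps, whatever the value of $\varepsilon$.

\subsection{Proof of Proposition~\ref{prop:tail}}

\emph{Part (i).} Fix $x\in\Xd$ and let $x_i$ be the states of its optimal plan. Under Assumption~\ref{ass:dp}, $x_0,\dots,x_M\in\Xd$ almost surely, and the last $n$ laws form the optimal plan of length $n$ at $x_{N-n}$. Apply Assumption~\ref{ass:src}(b) at that state and sum over $j$. The last $\Nt$ laws of the extension are admissible at almost every $x_M$, so
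\[
\E[V_{\Nt}(x_M)\mid x_{N-n}]\le\kappa_n\lambda^n_{n-\Nt}(x_{N-n})+S_n .
\]
By the tower property, $\E\,\lambda^n_{n-\Nt}(x_{N-n})=\lambda_{M-1}$. The plan $(\mu_N,\dots,\mu_{\Nt},\mu_{\Nt},\dots,\mu_1)$ is admissible of length $N+1$, so \eqref{eq:shift} gives
\begin{equation}\label{eq:p1}
\E V_N(x_1)\le\sum_{i=1}^{M-1}\lambda_i+\kappa_n\lambda_{M-1}+S_n .
\end{equation}
For $n=N$, \eqref{eq:p1} follows directly from Assumption~\ref{ass:src}(b) and \eqref{eq:shift}, in either class.

The sum in \eqref{eq:p1} is at most $V_N(x)-\lambda_0$. Assumption~\ref{ass:src}(a) at horizon $N$ gives $\lambda_{M-1}\le\eta_N\lambda_0+\ell^0_{N-\Nt,N}$. Thus \eqref{eq:rdp} holds with $\alpha=1-\kappa_n\eta_N$ and $c_2=S_n+\kappa_n\ell^0_{N-\Nt,N}$, which proves \eqref{eq:tail}.

\emph{Part (ii).} Put $\Delta=0$ for feedback plans and $\Delta=\max\{M-3,0\}\,c/\Nt$ for parameterized plans. Take any $D$ with $c<D<\Nt(c+\Delta)$, and $\tau\in(0,c)$ with
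\begin{equation}\label{eq:tau}
D+(\Nt-1)\tau<\Nt(c+\Delta).
\end{equation}
Moves away from the origin cost $c$ unless stated otherwise.
\begin{itemize}
\item The origin leads to an absorbing node $h$. Another absorbing node $p$ has stage cost $c+2\Delta$. If $\Delta=0$, we identify $p$ with $h$.
\item At a node $y$ one may \emph{wait} at cost $D$, \emph{leave} for $h$ at cost $c+\Nt\Delta$, or \emph{go} to $y_1^{\pm}$, where the sign is that of the current disturbance.
\item For $1\le i<M-1$, the node $y_i^\pm$ leads to $y_{i+1}^\pm$.
\item The nodes $y_{M-1}^\pm$ are \emph{gates}, where two of the inputs \emph{guess} the sign. A right guess leads to $h$. A wrong one leads to $p$ at cost $c+2\Delta$. The third input \emph{crosses} to $s$ at cost $\tau$.
\end{itemize}
Let $\Xd$ consist of the origin, $h$, $y$ and the $y_i^\pm$. The baseline costs are as required.

From any node of $\Xd$ other than $y$ the motion is deterministic and the sign, if any, is known. Optimal plans then have stage costs at most $c$, and so do suitable extensions. Hence Assumption~\ref{ass:src} holds at these nodes. Optimal first inputs keep the state in $\Xd$ at every horizon $n\ge\Nt$, so Assumption~\ref{ass:via} holds, as does Assumption~\ref{ass:dp} for feedback plans.

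Now start at $y$ with horizon $n>\Nt$, and put $m=n-\Nt+1\ge2$. Call the expected cost minus $nc$ the \emph{excess}. There are three kinds of plan.
\begin{enumerate}
\item Leaving has excess at least $\Nt\Delta$, with equality exactly when it is done at time $0$.
\item Going after $k\le m-M$ waits reaches a gate at the constrained step $k+M-1$, which forces a guess. If $\Delta>0$, the guess is independent of the sign. The excess is
\[
k(D-c)+(n-k-M+1)\Delta\ge\Nt\Delta .
\]
For $\Delta>0$, equality requires $m=M$.
\item Going after $k>m-M$ waits allows crossing. The least excess is
\[
k(D-c)-\max\{n-k-M+1,0\}(c-\tau),
\]
where $k=n$ stands for waiting throughout. This is strictly increasing in $k$, so the best choice is $k=\max\{m-M+1,0\}$.
\end{enumerate}
For $m=M$, the third kind with $k=1$ has excess $D+(\Nt-1)\tau-\Nt c$, which is below $\Nt\Delta$ by \eqref{eq:tau}. So at horizon $N$ every optimal plan waits first. The closed loop stays at $y$, and $\Jb(y)=D$.

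It remains to check Assumption~\ref{ass:src} at $y$. By the list above, an optimal plan waits or leaves only at times up to $m-2$, and it is never of the second kind when $\Delta>0$. Its stage $m-1$ therefore costs $c$, which gives (a).

At time $m$ the state is $h$ or some $y_i^\pm$. If it is not a gate, applying the crossing input from then on is an admissible extension with stage costs at most $c$. If it is a gate, then $m\ge M-1$, and a guess gives expected stage costs $c+\Delta$. Since
\[
\Delta\le\frac{(m-2)c}{\Nt}=\frac1\Nt\sum_{i<n-\Nt}\ell^0_{i,n},
\]
(b) holds in both cases.

Finally let $D$ increase to $\Nt(c+\Delta)$. This limit is $\Nt c$ for feedback plans and $\max\{\Nt,N-2\}\,c$ for parameterized plans. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cc}}

Part (a) follows from $\ell^\star(x)\le\lambda_0$. For (b), follow the optimal plan for $j\le M$ steps, so that $x_j\in\Xd$ almost surely. Then apply $(\mu_n,\dots,\mu_1)$. The resulting plan has length $N+1$ and satisfies the chance constraints up to step $j+n-\Nt=N+1-\Nt$, so it is admissible. Its last $n$ stages cost
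\[
\E V_n(x_j)\le\gamma_n\E\,\ell^\star(x_j)+b_n\le\gamma_n\lambda_j+b_n .
\]
The last step uses $j\le M\le N-1$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:exact}}

\emph{Part (i).} Fix $x\in\Xd$ and let $V^+=\E V_N(f(x,\mu_N(x),W))$. By Assumption~\ref{ass:cc}(b) and \eqref{eq:shift},
\begin{equation}\label{eq:splice}
V^+\le\sum_{i=1}^{N-n}\lambda_i+\gamma_n\lambda_{N+1-n}+b_n,\quad \Nt\le n\le N .
\end{equation}
In particular, $V^+$ is finite. For $\Nt-1\le n\le N$ define
\[
t_n=V^+-\sum_{i=1}^{N-n}\lambda_i-b_n .
\]
Then \eqref{eq:splice} reads $\lambda_{N+1-n}\ge t_n/\gamma_n$. Hence, for $\Nt\le n\le N$,
\begin{equation}\label{eq:rec}
\begin{aligned}
t_{n-1}&=t_n-\lambda_{N+1-n}+\omega_{n-1}\\
&\le(1-1/\gamma_n)\,t_n+\omega_{n-1}.
\end{aligned}
\end{equation}
Multiply by $r_{n-1}\ge0$ and sum over $n$. Adding $b_{\Nt-1}=\sum_{i\le\Nt-2}r_i\omega_i$ to both sides gives
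\begin{equation}\label{eq:sum}
t_{\Nt-1}+b_{\Nt-1}\le r_Nt_N+\Omega .
\end{equation}
The left-hand side equals $V^+-\sum_{i=1}^M\lambda_i$. Because $M\le N-1$, it is at least $V^+-V_N(x)+\lambda_0$. By Assumption~\ref{ass:cc}(a),
\[
t_N=V^+-b_N\le V^+-V_N(x)+\gamma_N\lambda_0 .
\]
Substituting both estimates into \eqref{eq:sum} yields
\[
(1-r_N)\big(V^+-V_N(x)\big)\le-(1-\gamma_Nr_N)\lambda_0+\Omega .
\]
Since $r_N<1$, this is \eqref{eq:rdp} with the constants \eqref{eq:alpha}.

\emph{Part (ii).} Note that $\Omega\ge\omega_1>0$. Take any $D>0$ with $(1-\gamma_Nr_N)D<\Omega$, and then $\tau>0$ with
\begin{equation}\label{eq:tau2}
D+(\Nt-2)\tau<\gamma_Nr_ND+\Omega .
\end{equation}
It suffices to construct a problem with $\Jb=D$. Set $t_N=\gamma_ND$ and, for $n=N,\dots,\Nt$,
\[
a_n=t_n/\gamma_n,\qquad t_{n-1}=t_n-a_n+\omega_{n-1}.
\]
All $a_n$ are positive and $a_N=D$. The recursion is \eqref{eq:rec} with equality, so
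\begin{equation}\label{eq:eqsum}
t_{\Nt-1}+b_{\Nt-1}=\gamma_Nr_ND+\Omega .
\end{equation}
Also put $a_0=0$. The chain has the following deterministic moves.
\begin{itemize}
\item At $y_n$, $\Nt\le n\le N$, one may \emph{go} to $y_{n-1}$ at cost $a_n$, where $y_{\Nt-1}:=s$. One may also \emph{exit} to $h_{n,1}$ at cost $\theta_0a_n$.
\item The third input \emph{waits} at $y_N$ at cost $D$. At the other $y_n$ it acts as go.
\item The origin leads to $h_{0,1}$.
\item For $n\in\{0,\Nt,\dots,N\}$ and $1\le i<N$, the node $h_{n,i}$ has stage cost $\theta_ia_n+\omega_i$ and leads to $h_{n,i+1}$. Here $h_{n,N}$ is the origin.
\end{itemize}
Take $\Xd=\mathcal X$. Exiting is always admissible and every admissible first input keeps the state in $\mathcal X$, so Assumption~\ref{ass:via} holds. The optimal stage costs from the origin are $\omega_0,\dots,\omega_{N-1}$.

Consider the policy that exits at once and uses input $0$ at the origin. It stays in $\mathcal X$. We claim that from any $x\in\Xd$ its stage $j<N$ costs at most $\theta_j\ell^\star(x)+\omega_j$. Equality holds at the origin and at $y_n$, where $\ell^\star(y_n)=a_n$. At $h_{n,i}$, the case $j=0$ follows from $\theta_0\ge1$. If $j\ge1$ and $i+j<N$, then \eqref{eq:comp} gives
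\[
\theta_{i+j}a_n+\omega_{i+j}\le\theta_j(\theta_ia_n+\omega_i)+\omega_j .
\]
If $i+j\ge N$, the cost is $\omega_{i+j-N}\le\omega_j$. This proves the claim and hence \eqref{eq:standard}. As the motion is deterministic, the policy is an input sequence and can be appended to an optimal plan at any step $j\le M$. So Assumption~\ref{ass:cc} holds in both classes.

Now start at $y_N$. A plan that does not wait first is at $y_n$ at time $N-n$ until it exits. It cannot go from $y_{\Nt}$ to $s$, because step $N-\Nt$ is constrained. It therefore exits at some $y_n$ with $n$ stages left, and costs
\[
\sum_{i=n+1}^Na_i+t_n+b_n=\sum_{i=\Nt}^Na_i+\gamma_Nr_ND+\Omega .
\]
Here we used $t_n+b_n=a_n+t_{n-1}+b_{n-1}$ and \eqref{eq:eqsum}.

The plan that waits once and then always goes leaves $y_{\Nt}$ at the unconstrained step $M$. It is admissible and costs
\[
D+\sum_{i=\Nt}^Na_i+(\Nt-2)\tau,
\]
which is strictly less by \eqref{eq:tau2}. Every optimal plan thus waits first, and $\Jb(y_N)=D$. If $\gamma_Nr_N<1$, then $D$ may approach the bound in \eqref{eq:exact}. Otherwise every $D>0$ is allowed. \hfill$\blacksquare$

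\subsection{Proof of Proposition~\ref{prop:lq}}

\emph{Preliminaries.} Since $E_{i+k}=E_i\oplus A_K^iE_k$,
\begin{equation}\label{eq:nest}
\begin{aligned}
&(z,v)\in\mathcal Z_{i+k},\ e\in E_k\\
&\qquad\Longrightarrow\ (z+A_K^ie,\ v+KA_K^ie)\in\mathcal Z_i .
\end{aligned}
\end{equation}
Let $\mathcal O=\{z:\|z\|_P^2\le\beta\}$. Outside $\mathcal O$ we have $\|z\|_Q^2>\beta/\gamma$. The LQR trajectory from $z\in\mathcal O$ has total cost $\|z\|_P^2\le\beta$. By Assumption~\ref{ass:strict}, each of its state--input pairs lies in every $\mathcal Z_i$.

Let $\|z\|_{P_n}^2$ be the unconstrained nominal $n$-step optimal cost. Then
\begin{equation}\label{eq:vi}
P_n\succeq(1-\rho^n)P .
\end{equation}
This is clear for $n=0$. The induction step follows from the Riccati equation and $Q\succeq P/\gamma$:
\begin{align*}
&\ell(z,v)+(1-\rho^n)\|Az+Bv\|_P^2\\
&\quad\ge\rho^n\|z\|_Q^2+(1-\rho^n)\|z\|_P^2\ge(1-\rho^{n+1})\|z\|_P^2 .
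\end{align*}

\emph{Completing an optimal trajectory.} Suppose $\hat V_N(x)\le\bar V$, and let $(z_i,v_i)$ solve \eqref{eq:qp}. Some $j$ with $1\le j\le j_0$ has $z_j\in\mathcal O$. Otherwise, since $j_0\le M\le N-1$, the cost would exceed $j_0\beta/\gamma\ge\bar V$.

Moreover, $\|z_j\|_P\le\|x\|_P$. This is immediate if $x\notin\mathcal O$. If $x\in\mathcal O$, then $\hat V_N(x)\le\|x\|_P^2$. Also $\rho^{N-j}<1/\gamma=1-\rho$ by \eqref{eq:lqcond}. Hence \eqref{eq:vi} gives
\[
\rho\|z_j\|_P^2\le\|z_j\|^2_{P_{N-j}}\le\hat V_N(x)-\|x\|_Q^2\le\rho\|x\|_P^2 .
\]

Keep the first $j\le M$ stages and continue from $z_j$ with the LQR. Denote this infinite trajectory by $(\bar z_i,\bar v_i)$. It has $\bar v_0=\mu_N(x)$ and $(\bar z_i,\bar v_i)\in\mathcal Z_i$ for all $i$. The discarded stages cost at least $\|z_j\|^2_{P_{N-j}}$, so \eqref{eq:vi} yields
\begin{equation}\label{eq:complete}
\sum_{i\ge0}\ell(\bar z_i,\bar v_i)\le\hat V_N(x)+\rho^{N-j_0}\min\{\beta,\|x\|_P^2\}.
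\end{equation}
By \eqref{eq:nest}, for every $w\in\mathcal W$ the shifted trajectory
\begin{equation}\label{eq:shifted}
(\bar z_{i+1}+A_K^iGw,\ \bar v_{i+1}+KA_K^iGw),\quad i\ge0,
\end{equation}
has its $i$th pair in $\mathcal Z_i$. It starts at $x^+=Ax+B\mu_N(x)+Gw$.

\emph{Part (i).} Use the first $N$ pairs of \eqref{eq:shifted} in \eqref{eq:qp}. The cross terms have zero mean, so
\[
\E\hat V_N(x^+)\le\sum_{i=1}^N\ell(\bar z_i,\bar v_i)+d_N .
\]
By \eqref{eq:complete} and $\|x\|_P^2\le\gamma\,\ell(x,\mu_N(x))$,
\begin{equation}\label{eq:lqdrift}
\E\hat V_N(x^+)-\hat V_N(x)\le-\alpha\,\ell(x,\mu_N(x))+d_N
\end{equation}
whenever $\hat V_N(x)\le\bar V$. Proposition~\ref{prop:rdp} now applies.

\emph{Part (ii).} Let $K=K_\star$ and $\Psi=R+B^\top PB$. Completing the square gives
\begin{equation}\label{eq:square}
\ell(z,Kz+\xi)+\|A_Kz+B\xi\|_P^2=\|z\|_P^2+\|\xi\|_\Psi^2 .
\end{equation}
A trajectory of finite cost has $z_i\to0$. Its cost is therefore $\|z_0\|_P^2+\sum_i\|\xi_i\|_\Psi^2$, where $\xi_i=v_i-Kz_i$ are its corrections. Put $H(x)=\hat V_\infty(x)-\|x\|_P^2\ge0$.

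Suppose $\hat V_\infty(x)\le\bar V$. By \eqref{eq:complete} and $\rho^{N-j_0}<1/\gamma$, the corrections of the completed trajectory satisfy $\sum_i\|\xi_i\|_\Psi^2\le H(x)+\beta/\gamma$. The trajectory \eqref{eq:shifted} has finite cost and corrections $\xi_1,\xi_2,\dots$. Hence, for every $w\in\mathcal W$,
\begin{equation}\label{eq:H}
H(x^+)\le H(x)-\|\mu_N(x)-Kx\|_\Psi^2+\beta/\gamma .
\end{equation}

Fix a disturbance sequence and split the closed-loop state as $x_k=\zeta_k+e_k$. Here $e_0=0$ and $e_{k+1}=A_Ke_k+Gw_k$, so that $e_k\in E_k$ and
\[
\zeta_{k+1}=A_K\zeta_k+B\big(\mu_N(x_k)-Kx_k\big).
\]
Let $\Phi_k=\|\zeta_k\|_P^2+H(x_k)$. We show by induction that the closed loop is defined up to time $k$ and that
\begin{equation}\label{eq:Phi}
\Phi_k\le\max\{\hat V_\infty(x_0),\beta\}.
\end{equation}
This holds for $k=0$. If it holds at $k$, then
\[
\hat V_\infty(x_k)=\|\zeta_k+e_k\|_P^2+H(x_k)\le(\Phi_k^{1/2}+\bar e)^2\le\bar V .
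\]
So \eqref{eq:qp} is feasible at $x_k$, and \eqref{eq:square} and \eqref{eq:H} give
\[
\Phi_{k+1}\le\Phi_k-\|\zeta_k\|_Q^2+\beta/\gamma .
\]
If $\zeta_k\notin\mathcal O$, it follows that $\Phi_{k+1}\le\Phi_k$.

If $\zeta_k\in\mathcal O$, the $i$th pair of the LQR trajectory from $\zeta_k$ lies in $\mathcal Z_{i+k}$. By \eqref{eq:nest}, the $i$th pair of the LQR trajectory from $x_k$ then lies in $\mathcal Z_i$. Thus $H(x_k)=0$ and
\[
\Phi_{k+1}\le\rho\|\zeta_k\|_P^2+\beta/\gamma\le\beta .
\]
This proves \eqref{eq:Phi}, recursive feasibility, and $\hat V_N(x_k)\le\bar V$ for all $k$.

Inequality \eqref{eq:lqdrift} therefore holds along the closed loop. Since $d_N\le d_\infty=J^\star$ for $K=K_\star$, we obtain the upper bound in \eqref{eq:lqopt}.

Finally, by dynamic programming for the unconstrained stochastic problem, the expected $T$-step cost of any nonanticipative controller is at least $\sum_{n<T}\E\|GW\|_{P_n}^2$. By \eqref{eq:vi} this is at least $(T-\gamma)J^\star$. Dividing by $T$ gives the lower bound. \hfill$\blacksquare$

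\end{document}
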